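# On the Probability of Misselecting Cross-Section Averages under Persistent Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information criteria (ICs) select cross-section averages (CAs) consistently under non-stationary factors, but are reported to err more often as persistence grows. We ask how often they err. For Gaussian panels we find the exact exponential order of both error probabilities. Under-selection is governed by the one-step prediction error variance of the factors, and over-selection by the inefficiency of the CAs as factor estimates. With the innovations held fixed, the degree of mild integration drops out. The dependence on persistence in an existing simulation design comes from innovations that shrink as persistence grows. We also obtain the best penalty, including its constant, and the best error trade-off available to any selection rule. A simple two-step rule attains that trade-off.

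MOS subject classification: 91B84, 62H25, 60F10

## 1 Introduction

Consider a panel in which $k$ variables are recorded over $T$ periods for each of $N$ units, and suppose that they share $m\le k$ latent factors:
$$X_i=F\Gamma_i+V_i,\qquad i=1,\dots,N. \tag{1.1}$$
Here $X_i,V_i\in\mathbb R^{T\times k}$, $F\in\mathbb R^{T\times m}$ and $\Gamma_i\in\mathbb R^{m\times k}$. The Common Correlated Effects (CCE) approach of Pesaran (2006) replaces $F$ by the columns of $\bar X=N^{-1}\sum_iX_i$. Too few averages leave a factor uncontrolled, and too many can bias the CCE estimator (Karabiyik et al., 2017). Margaritella and Westerlund (2023) (MW) and De Vos and Stauskas (2024) (DVS) therefore choose the averages with ICs modelled on Bai and Ng (2002).

Ditzen and Stauskas (2025) (DS) prove that this choice stays consistent when the factors are mildly integrated in the sense of Magdalinos and Phillips (2009), with roots $1-g_jT^{-\tau}$. Their simulations show frequent under-selection when $\tau$ is large. They attribute this to a slowly vanishing remainder in the criterion, and advise caution with persistent data. Their theorem says only that the error probability tends to zero, so it cannot rank two values of $\tau$. This leaves a natural question: *how large is the probability of misselection, and does persistence enter it?*

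We answer it for the DVS criterion in Gaussian panels. If $p$ is the penalty, the factors are strong relative to it and the correct set is unique, then
$$\mathbb P(\text{under})=\Big(\frac{(e+o(1))\,kp}{s}\Big)^{T/2},\qquad \mathbb P(\text{over})=\exp\Big(-(1+o(1))\frac{kNTp}{2b}\Big). \tag{1.2}$$
The number $s$ is a prediction error variance of the factors, and $b$ does not involve the factors at all. For given innovations, $s$ is asymptotically the same for all $\tau\in(0,1]$. For weak factors, persistence can turn a failure probability near one into an exponentially small one. Balancing the two expressions gives the best penalty, and matching bounds show what the best selection rule of any kind can achieve.

The results we know of for CAs stop at consistency. The same is true of the recent principal components (PC) theory of Ammon et al. (2026) for selecting the number of long-memory factors. Those authors also distinguish fixed from shrinking innovations. Error exponents for order estimation are known in models of fixed dimension (Merhav, 1989; Boucheron and Gassiat, 2006; Chambaz, 2006). In array processing, Fishler et al. (2002) approximate the error rates of ICs, and Bianchi et al. (2011) find exponents for detecting one serially independent source of bounded total strength. None of these treats selection among averages.

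Two ideas that we use have earlier sources. Bryc and Smolenski (1993) study large deviations of the sum of squares of an autoregression. Simchowitz et al. (2018) use small-ball bounds to show that slow mixing need not hinder estimation.

## 2 Econometric Setup

For $M\subseteq\bar M=\{1,\dots,k\}$, possibly empty, let $q_M$ be the matrix that picks the columns in $M$. Put $\hat F_M=\bar Xq_M$ and $\bar\Gamma_M=\bar\Gamma q_M$, where bars denote averages over $i$. Let $P_M$ project on the columns of $\hat F_M$, and write $P^\perp=I-P$ for any projection $P$. The DVS selection $\hat M$ is any minimizer of
$$\mathrm{IC}(M)=\ln\det Q_M+|M|\,k\,p,\qquad Q_M=\frac1{NT}\sum_{i=1}^NX_i'P_M^\perp X_i. \tag{2.1}$$

Limits are taken as $(N,T)\to\infty$ with $1\le m\le k$ fixed. A positive sequence $r$ is *admissible* if $r\to0$ and $r\min(N,T)\to\infty$. As in DS, $p$ is admissible throughout. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm.

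**Assumption 1.** $\mathrm{vec}(F)$ is centered Gaussian, with a law that may depend on $(N,T)$. The eigenvalues of its covariance matrix lie in $[1/L,L]$, where $\ln L=o(\min(N,T))$. The smallest of them is denoted by $\lambda_F$.

**Assumption 2.** $V=[V_1,\dots,V_N]$ is independent of $F$. Its rows are independent $N(0,\Omega)$ vectors, and the eigenvalues of $\Omega$ are bounded away from zero and infinity. The average of the $N$ diagonal blocks of $\Omega$ is denoted by $\Sigma_v$.

**Assumption 3.** The loadings are deterministic, and the eigenvalues of $W=N^{-1}\sum_i\Gamma_i\Sigma_v^{-1}\Gamma_i'$ are bounded away from zero and infinity. The matrix $\bar\Gamma$ has rank $m$, and its non-zero $m\times m$ minors are bounded away from zero.

When $\ln T=o(N)$, Assumption 1 accommodates stationary, mildly integrated, unit root and fractionally integrated factors, in any mixture. Assumption 2 allows weak cross-section dependence. Normality is stronger than what DS require, but probabilities as small as (1.2) cannot be determined from moment conditions.

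Call $M$ *sufficient* if $\bar\Gamma_M$ has rank $m$, and *minimal* if in addition $|M|=m$. Assumption 3 permits several minimal sets. When there is only one, as in DS, we call it $M_0$. The two error probabilities are
$$\mathbb P_{\rm under}=\mathbb P(\hat M\text{ is not sufficient}),\qquad \mathbb P_{\rm over}=\mathbb P(\hat M\text{ is sufficient but not minimal}).$$

To describe over-selection, take a minimal set $B$ and put
$$E_i=(V_i-\bar Vq_B\bar\Gamma_B^{-1}\Gamma_i)\Sigma_v^{-1/2}.$$
Let $b_B$ be the largest eigenvalue of the covariance matrix of a row of $E=[E_1,\dots,E_N]$, and let $b=\max_Bb_B$. This number is bounded away from zero and infinity. If $\Omega=I_N\otimes\Sigma_v$, then
$$b_B=\lambda_{\max}\big(W\,\bar\Gamma_B^{-1\prime}q_B'\Sigma_vq_B\bar\Gamma_B^{-1}\big)\ge1. \tag{2.2}$$
Both facts are shown in Section 5.2.2. The right side of (2.2) is the largest ratio of the error variance of the CA estimate of the factors to that of the infeasible GLS estimate, which is $W^{-1}/N$.

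To describe under-selection, we list the combinations of factors that a set of averages can miss. Let $1\le d\le m$, and let $J$ index $m-d$ linearly independent columns of $\bar\Gamma$. Take $H,C\in\mathbb R^{m\times d}$ with
$$H'\bar\Gamma_J=0,\qquad H'WH=I_d,\qquad H'C=d^{-1/2}I_d. \tag{2.3}$$
Let $\mathcal C$ be the set of all such $C$, and let $\mathcal C_1$ be the subset with $d=1$. Define
$$\Psi(r)=\sup_{C\in\mathcal C}\mathbb P(\|FC\|^2\le Tr).$$
With one factor, $\Psi(r)=\mathbb P(W\sum_tf_t^2\le Tr)$.

**Proposition 1.** *Under Assumptions 1–3, the following hold.*

*(a) $\mathbb P_{\rm over}\le\exp(-(1+o(1))kNTp/(2b))$. Equality holds if the minimal set is unique, $k>m$ and $p=o(\lambda_F)$.*

*(b) $\mathbb P_{\rm under}=e^{o(T)}\Psi(kp)$. Moreover, $\mathbb P_{\rm under}\ge(1-o(1))\Psi((1-\gamma)kp)$ for every fixed $\gamma\in(0,1)$.*

**Proof.** Section 5.2 of the Supplement.

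In (a), over-selection needs an unusually large rank-one component in the errors, which a redundant average then picks up. In (b), under-selection is as likely, up to $e^{o(T)}$, as a factor path that is too small to pay its penalty. Part (b) covers every insufficient set, including those in which an uninformative average replaces an informative one. Estimation error in the averages and spurious correlation among persistent factors contribute only to the term $e^{o(T)}$.

To evaluate $\Psi$, put
$$\eta(c)=\det\big(\mathrm{Cov}(Fc)\big)^{1/T},\qquad s=\inf_{c\in\mathcal C_1}\eta(c).$$
Thus $\eta(c)$ is the geometric mean of the error variances obtained when $c'f_t$ is predicted from its own past.

**Theorem 1.** *Under Assumptions 1–3 with $p=o(\lambda_F)$,*
$$\mathbb P_{\rm under}=\big((e+o(1))\,kp/s\big)^{T/2}.$$

**Proof.** Combine Proposition 1(b) with Lemma 4 of the Supplement. ∎

We now specialize to the factors of DS:
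$$f_t=Rf_{t-1}+u_t,\quad f_0=0,\quad R=\mathrm{diag}(\rho_j),\quad\rho_j=1-g_jT^{-\tau}, \tag{2.4}$$
with fixed $g_j\in(0,2)$ and $\tau\in[0,1]$. Let $U$ stack the innovations $u_t'$. Call the design *diagonal* if the $u_t$ are i.i.d. with covariance $\mathrm{diag}(\sigma_j^2)$, $W$ is diagonal, and $\bar\Gamma=[D,0]$ with $D$ diagonal. Write $\mathbb P_\tau$ for the under-selection probability under (2.4), and $\mathbb P_U$ for its value when $F=U$.

**Theorem 2.** *Let Assumptions 2–3 hold and $\ln T=o(N)$. Let $U$ satisfy Assumption 1, with a covariance matrix of bounded condition number and smallest eigenvalue $\lambda_U$.*

*(a) If $p=o(\lambda_U)$, then $\mathbb P_\tau=e^{o(T)}\mathbb P_U$ for every $\tau\in(0,1]$.*

*(b) If the $u_t$ are i.i.d., then $\mathbb P_\tau\le e^{o(T)}\mathbb P_U$ for every $\tau\in[0,1]$, whatever the ratio $p/\lambda_U$.*

*(c) In a diagonal design, $s=\min_jW_{jj}\sigma_j^2$ for every $\tau\in[0,1]$, and $\mathbb P_{\tau'}\le e^{o(T)}\mathbb P_\tau$ whenever $\tau'>\tau$. If also $s/(kp)\to\ell\in(0,1)$, then $\mathbb P_U\to1$, while $\mathbb P_\tau$ is exponentially small in $T$ for every $\tau>0$.*

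**Proof.** Section 5.3 of the Supplement.

At the exponential scale, strong mildly integrated factors are therefore missed as often as their own innovations would be. For given i.i.d. innovations, white noise is the least favorable case. Part (a) omits $\tau=0$ because $s$ may then depend on the roots, unless the design is diagonal.

We next ask whether another rule can do better. Let $\mathcal C^\circ=\{c:c'W^{-1}c=1\}$, and let $c^\circ$ attain $s^\circ=\min_{c\in\mathcal C^\circ}\eta(c)$. The Cauchy–Schwarz inequality gives $c'W^{-1}c\ge1$ on $\mathcal C_1$, so $s^\circ\le s$. Equality holds if $m=1$ or the design is diagonal (Section 5.3). Let $\mathbb P^\circ$ be the law of the data when $F$ is conditioned on $Fc^\circ=0$. Under $\mathbb P^\circ$ there are $m-1$ factors, so selecting $m$ or more averages is an error.

Our rule has two steps, the first of which is the familiar thresholding of singular values from the PC literature.

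1. Let $\tilde g$ be the number of singular values of $[X_1Q_{\bar M}^{-1/2},\dots,X_NQ_{\bar M}^{-1/2}]$ that exceed $\sqrt{NTr}$, capped at $k$.
2. Let $\tilde M$ minimize $\det Q_M$ among the sets of size $\tilde g$.

**Theorem 3.** *Let Assumptions 1–3 hold with $\Omega=I_N\otimes\Sigma_v$, and let $r$ be admissible with $r=o(\lambda_F)$.*

*(a) Let $\check M$ be any selection rule, even one that uses the loadings, $\Sigma_v$ and the law of $F$. Then*
$$\mathbb P^\circ(|\check M|\ge m)\le e^{-(1+o(1))NTr/2}\quad\text{implies}\quad\mathbb P(|\check M|<m)\ge\big((e+o(1))\,r/s^\circ\big)^{T/2}.$$

*(b) The two-step rule attains this bound. Both $\mathbb P^\circ(|\tilde M|\ge m)$ and $\mathbb P(|\tilde M|>m)$ are at most $e^{-(1+o(1))NTr/2}$, and*
$$\mathbb P(\tilde M\text{ is not sufficient})=\big((e+o(1))\,r/s^\circ\big)^{T/2}.$$

**Proof.** Section 5.4 of the Supplement.

**Corollary 1.** *Let Assumptions 1–3 hold with a unique $M_0$, $k>m$ and $N=O(T)$. Suppose that $1/\lambda_F$ and $s$ are bounded. Write $\mathcal E(x)$ for any quantity of the form $((e+o(1))\,x\ln N/N)^{T/2}$, and fix $\beta>1$.*

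*(a) Every admissible penalty gives $\mathbb P(\hat M\ne M_0)\ge\mathcal E(b/s)$. The penalty $p=\beta b\ln N/(kN)$ gives $\mathbb P(\hat M\ne M_0)=\mathcal E(\beta b/s)$.*

*(b) If $\Omega=I_N\otimes\Sigma_v$, every rule has $\mathbb P(\check M\ne M_0)+\mathbb P^\circ(|\check M|\ge m)\ge\mathcal E(1/s^\circ)$. For the two-step rule with $r=\beta\ln N/N$, this sum is $\mathcal E(\beta/s^\circ)$.*

**Proof.** All the stated values of $\mathcal E$ are $N^{-(1+o(1))T/2}$. Fix $\beta_0\in(0,1)$. Along a subsequence with $kp\le\beta_0b\ln N/N$, Proposition 1(a) gives $\mathbb P_{\rm over}\ge N^{-(\beta_0+o(1))T/2}$, which exceeds the bound. Along the remaining indices, Theorem 1 gives $\mathbb P_{\rm under}\ge\mathcal E(\beta_0b/s)$. Now let $\beta_0\uparrow1$. For the stated penalty, $\mathbb P_{\rm over}=N^{-(\beta+o(1))T/2}$ is negligible and Theorem 1 gives the result. Part (b) follows in the same way from Theorem 3. ∎

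Consistency allows any admissible penalty. Corollary 1 singles out the order $\ln N/N$, which the Bai–Ng penalties have when $N\asymp T$, and the constant $b/k$. Neither depends on persistence. When $\Omega=I_N\otimes\Sigma_v$ and $s=s^\circ$, the best-tuned IC needs $b$ times as many units as the two-step rule to reach the same error probability up to $e^{o(T)}$. Tuning the two-step rule requires no knowledge of $b$, $s$ or $\tau$.

**Remark 1.** *Our formulas do not exclude an effect of persistence on the subexponential term $e^{o(T)}$. They also do not cover serially correlated or heavy-tailed errors, an estimated $b$, or the MW criterion, which involves a first-stage slope estimate.*

## 3 The Simulation Design Revisited

We report no new simulations. Instead, we apply the formulas to the design of DS. It has $m=4$, $k=8$ and $\Gamma_i=\psi_i[I_m,0]$ with $\psi_i\sim N(1,1)$. Conditionally on the $\psi_i$ and $g_j$, the design is diagonal, with $W=wI_m$ for a scalar $w$.

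DS draw the innovations from $N(0,(I_m-R^2)^{1/2})$. Hence $\sigma_j^2=(1-\rho_j^2)^\alpha$, where $\alpha=1/2$ if the second argument is a covariance matrix and $\alpha=1$ if it holds standard deviations. On either reading, raising $\tau$ also shrinks the innovations, and
$$s=w\min_j(1-\rho_j^2)^\alpha\asymp T^{-\alpha\tau}.$$
Let $N\asymp T$ and $\tau<1$. Both default penalties are of order $\ln T/T=o(\lambda_F)$, so Theorem 1 gives
$$\ln\mathbb P_{\rm under}=-(1-\alpha\tau+o(1))\,\tfrac12T\ln T. \tag{3.1}$$

The error probability thus increases with $\tau$, as DS observe. However, white noise factors with the same innovation variances have the same $s$ and also obey (3.1). With unit innovation variances, the term $\alpha\tau$ disappears. The dependence on $\tau$ in (3.1) is entirely due to the scaling.

The tables of DS agree with the finding that estimation error in the averages is not the cause. At $N=T=100$ and $\tau=0,0.4,0.9$, their first DVS criterion selects the correct number in 99.9%, 56.3% and 1.7% of samples. In their supplementary experiment with the generated factors in place of the averages, the figures are 99.9%, 47.9% and 0.4%.

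Theorem 1 also quantifies the cost of the penalty $p\ln T$, which DS adapt from Bai (2004). It multiplies $\mathbb P_{\rm under}$ by $((1+o(1))\ln T)^{T/2}$.

Finally, suppose that the errors in this design were independent across units. Then $b=N^{-1}\sum_i\psi_i^2/\bar\psi^2\to2$. For $N=T$ the default has $kp\sim16\ln N/N$, eight times the optimum in Corollary 1. Cross-correlation, which DS include, changes $b$ and therefore this ratio.

## 4 Conclusion

We have determined the exponential order of both errors made by an IC that selects CAs in a Gaussian panel. A strong factor is missed with a probability set by the size of its unpredictable part. Given the innovations, the degree of mild integration does not affect that probability at the exponential scale, and persistence can help when factors are weak. Comparisons across degrees of persistence should therefore state which variance is held fixed. The best penalty is just above $b\ln N/(kN)$. With errors i.i.d. across units, counting the factors by singular values and then choosing among the averages attains the best possible trade-off between the two errors.

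## 5 Supplement

### 5.1 Auxiliary Results

The letter $K$ denotes positive constants that do not depend on $(N,T)$. They may change between lines and depend on a fixed $\varepsilon$. Inequalities are asserted for large $N$ and $T$.

A tilde on $X_i$, $V_i$ or $\Gamma_i$ denotes right multiplication by $\Sigma_v^{-1/2}$. Dropping the index means concatenating over $i$, so $\tilde X=F\tilde\Gamma+\tilde V$ and $\tilde\Gamma\tilde\Gamma'=NW$. We replace $Q_M$ by $\Sigma_v^{-1/2}Q_M\Sigma_v^{-1/2}$, which shifts the IC by a constant. Put
$$S=\frac1{NT}\sum_i\tilde V_i'\tilde V_i,\qquad\delta^2=\frac{\|\tilde V\|_2^2}{NT},\qquad a_M=\frac{\|P_M^\perp FW^{1/2}\|^2}{T}.$$
Then $\|\bar V\|^2\le KT\delta^2$. Let $P_{\bar V}$ project on the columns of $\bar V$. By Assumption 3, $\|\bar\Gamma_B^{-1}\|\le K$ for minimal $B$. Every independent set $J$ of columns extends to a minimal set, so the Moore–Penrose inverse satisfies $\|\bar\Gamma_J^+\|\le K$.

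We use three standard Gaussian facts.

**(G1)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. A $T\times n$ standard Gaussian matrix $Z$ satisfies $\mathbb P(\|Z\|_2>\sqrt T+\sqrt n+x)\le e^{-x^2/2}$ (Davidson and Szarek, 2001). In particular, $\delta^2=O_p(N^{-1}+T^{-1})$.

**(G2)** For a centered Gaussian $Y\in\mathbb R^n$, $\mathbb P(\|Y-y\|\le x)\le\mathbb P(\|Y\|\le x)$ for all $y$ (Anderson, 1955). For $\mu\ge1$, a change of variables gives $\mathbb P(\|Y\|^2\le\mu x)\le\mu^{n/2}\mathbb P(\|Y\|^2\le x)$.

**(G3)** For a standard Gaussian $Z$ and any Borel set $A$, $\mathbb P(Z+z\in A)\ge\Phi(\Phi^{-1}(\mathbb P(Z\in A))-\|z\|)$, where $\Phi$ is the standard normal distribution function. This is the Neyman–Pearson lemma.

**Lemma 1.** *For each $\varepsilon\in(0,1/2)$ there are constants $K_\varepsilon,\delta_0>0$ with $K_\varepsilon\delta_0^2\le\varepsilon$ for which the following holds. The event $\mathcal G=\{\|S-I\|_2\le\varepsilon/8,\ \delta\le\delta_0\}$ has $\mathbb P(\mathcal G^c)\le e^{-NT/K}$. On $\mathcal G$, for every matrix $F$ and every $M$,*
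$$\ln(1+(1-\varepsilon)a_M)-K_\varepsilon\delta^2\le\ln\det Q_M-\ln\det S\le(1+\varepsilon)a_M+K_\varepsilon\delta^2. \tag{A.1}$$
*If $M$ is sufficient, then also $a_M\le K_\varepsilon\delta^2$ and $\|Q_M-I\|_2\le\varepsilon$.*

**Proof.** Let $Y_i=P_M^\perp F\tilde\Gamma_i$ and $A=(NT)^{-1}\sum_iY_i'Y_i$, so that $\mathrm{tr}A=a_M$. Let $P_*$ project on the columns of $P_M^\perp F$. Then
$$Q_M=S+A+\frac1{NT}\sum_i\big(Y_i'P_*\tilde V_i+\tilde V_i'P_*Y_i-\tilde V_i'P_M\tilde V_i\big).$$
Put $\varepsilon'=\varepsilon/4$. In the positive semi-definite order,
$$\pm(Y_i'P_*\tilde V_i+\tilde V_i'P_*Y_i)\preceq\varepsilon'Y_i'Y_i+\tilde V_i'P_*\tilde V_i/\varepsilon'.$$
Any projection $P$ of rank $n$ satisfies $(NT)^{-1}\sum_i\mathrm{tr}(\tilde V_i'P\tilde V_i)\le n\delta^2$. With $\kappa=(k+m/\varepsilon')\delta^2$, we get
$$S-\kappa I+(1-\varepsilon')A\preceq Q_M\preceq S+\kappa I+(1+\varepsilon')A. \tag{A.2}$$
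For small $\delta_0$, the eigenvalues of $S\pm\kappa I$ lie in $[1-\varepsilon',1+\varepsilon']$ on $\mathcal G$, and $|\ln\det(S\pm\kappa I)-\ln\det S|\le2k\kappa$. Factor $S\pm\kappa I$ out of the determinants in (A.2). The inequalities $\ln(1+\mathrm{tr}A_1)\le\ln\det(I+A_1)\le\mathrm{tr}A_1$ for $A_1\succeq0$ then give (A.1).

If $M$ contains a minimal set $B$, then $P_M^\perp F=-P_M^\perp\bar Vq_B\bar\Gamma_B^{-1}$, so $a_M\le K\delta^2$. None of the constants depends on $\delta_0$. Decreasing $\delta_0$ gives $K_\varepsilon\delta_0^2\le\varepsilon$ and, by (A.2), $\|Q_M-I\|_2\le\varepsilon$.

Finally, (G1) gives $\mathbb P(\delta>\delta_0)\le e^{-NT/K}$. For a unit vector $x$, $(x'Sx)^{1/2}$ has second moment one and is a $K/\sqrt{NT}$-Lipschitz function of standard Gaussians. Applying (G1) to finitely many $x$ controls $\|S-I\|_2$. ∎

**Lemma 2.** *(a) The singular values of every $C\in\mathcal C$ are at least $1/K$. For every non-zero $c\in\mathbb R^m$ there is $\nu\ge\|c\|/K$ with $c/\nu\in\mathcal C_1$.*

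*(b) There is a set $\mathcal C_0\subset\mathcal C$, bounded in norm by $K$, such that each $C\in\mathcal C$ has a $C_0\in\mathcal C_0$ with $\|AC_0\|\le\|AC\|$ for all matrices $A$. In particular, $\mathcal C_0$ may replace $\mathcal C$ in the definition of $\Psi$.*

*(c) If $\bar\Gamma_M$ has rank $m-d<m$, then $Ta_M\ge d\|P_{\bar V}^\perp FC\|^2$ for some $C\in\mathcal C_0$.*

*(d) If $C\in\mathcal C_0$ arises from $J$ in (2.3), then $\sqrt{a_J}\le\sqrt{d/T}\,\|FC\|+K\delta$.*

**Proof.** The first claim in (a) follows from (2.3), because $\|H\|\le K$. For the second, fix a minimal $B$ and rescale the rows of $\bar\Gamma_B^{-1}$ to vectors $h_j'$ with $h_j'Wh_j=1$. Each $\pm h_j$ is a valid $H$ with $d=1$. Take $\nu=\max_j|h_j'c|$.

For (b), let $\mathcal C_0$ consist of the elements of $\mathcal C$ with norm below a large constant. Any other $C$ has a column $c$ whose $\nu$ is at least one. Then $C_0=c/\nu$ is bounded and has the required property.

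Under (2.3), $H'(I-\sqrt d\,CH')=0$, and the kernel of $H'$ is the column space of $\bar\Gamma_J$. Therefore
$$F=\sqrt d\,FCH'+F\bar\Gamma_J\bar\Gamma_J^+(I-\sqrt d\,CH'). \tag{A.3}$$
Also, $\|YH'W^{1/2}\|=\|Y\|$ for all $Y$. Since $P_J^\perp F\bar\Gamma_J=-P_J^\perp\bar Vq_J$, (d) follows.

For (c), let $J\subseteq M$ index a basis of the columns of $\bar\Gamma_M$, and take $H,C$ as in (2.3). Let $P$ project on the columns of $[F\bar\Gamma_J,\bar V]$, whose span contains the columns of $\hat F_M$. By (A.3),
$$Ta_M\ge\|P^\perp FW^{1/2}\|^2=d\|P^\perp FC\|^2=d\min_A\|P_{\bar V}^\perp F(C-\bar\Gamma_JA)\|^2.$$
Each $C-\bar\Gamma_JA$ belongs to $\mathcal C$, so (b) completes the proof. ∎

The next lemma shows that a data-dependent $C$ and the idiosyncratic noise together cost only $e^{o(T)}$.

**Lemma 3.** *Let $\mathcal D$ be $\mathcal C_0$ or $\mathcal C^\circ$, let $r$ be admissible, and put $\Psi_{\mathcal D}(r)=\sup_{C\in\mathcal D}\mathbb P(\|FC\|^2\le Tr)$. Then $-\ln\Psi_{\mathcal D}(r)=o(T\min(N,T))$. For fixed $\mu\ge1$ and $K_1>0$,*
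$$\mathbb P\big(\exists C\in\mathcal D:\ \|P_{\bar V}^\perp FC\|^2\le T(\mu r+K_1\delta^2)\big)\le e^{o(T)}\mu^{mT/2}\Psi_{\mathcal D}(r).$$

**Proof.** The variable $\|FC\|^2$ is stochastically smaller than $KL\chi^2_{mT}$. By (G2), $\Psi_{\mathcal D}(r)\ge(r/(KL))^{mT/2}$. This proves the first claim, since $1/r\le\min(N,T)$.

Let $R_0=KT\sqrt L$ with $K$ large. Then $\mathbb P(\|F\|>R_0)\le e^{-T^2}\le\Psi_{\mathcal D}(r)$.

Condition on $V$ and put $r'=\mu r+K_1\delta^2$. If $\|F\|\le R_0$, then $P_{\bar V}FC$ lies in a ball of radius $KR_0$ in a fixed space of dimension at most $km$. For each possible number of columns, take a 1-net of this ball and a $1/R_0$-net of $\mathcal D$ with points in $\mathcal D$. The number of pairs $(Y_*,C_*)$ of net points is at most $(KR_0)^{km+m^2}=e^{o(T)}$.

If the event in the lemma occurs and $\|F\|\le R_0$, some pair satisfies
$$\|FC_*-Y_*\|\le\sqrt{Tr'}+2\le(1+2/\sqrt{Tr})\sqrt{Tr'}.$$
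Use both parts of (G2), a union bound and $Tr\to\infty$. The conditional probability of the event is then at most $e^{o(T)}(r'/r)^{mT/2}\Psi_{\mathcal D}(r)$, uniformly in $V$.

It remains to average over $V$. We have
$$(r'/r)^{mT/2}\le\mu^{mT/2}\exp(\theta\|\tilde V\|_2^2),\qquad\theta=\frac{mK_1}{2Nr}\to0.$$
By (G1), $\|\tilde V\|_2^2\le K(N+T+\xi^2)$ for a variable $\xi\ge0$ with $\mathbb P(\xi>x)\le e^{-x^2/2}$. Hence $\mathbb E\exp(\theta\|\tilde V\|_2^2)\le2\exp(K\theta(N+T))$. This is $e^{o(T)}$ because $r$ is admissible. ∎

**Lemma 4.** *Let $r=o(\lambda_F)$. Uniformly over $\|c\|\ge1/K$,*
$$\mathbb P(\|Fc\|^2\le Tr)=\big((e+o(1))\,r/\eta(c)\big)^{T/2}.$$
*Moreover, $\Psi(r)=((e+o(1))\,r/s)^{T/2}$.*

**Proof.** By Stirling's formula, the ball of radius $\sqrt{Tr}$ in $\mathbb R^T$ has volume $((2\pi e+o(1))r)^{T/2}$. On this ball, the density of $Fc$ equals $(2\pi\eta(c))^{-T/2}$ times a factor between $e^{-KTr/\lambda_F}$ and one. This proves the first claim and evaluates the supremum over $\mathcal C_1$.

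Now let $C\in\mathcal C$ have at least two columns $c_1,c_2$. By Lemma 2(a), $\eta(c_1)\ge s/K$, and the covariance matrix of $\mathrm{vec}(FC)$ has eigenvalues at least $\lambda_F/K$. The conditional covariance of $Fc_2$ given $Fc_1$ obeys the same lower bound. Bounding both densities by their maxima gives
$$\mathbb P(\|FC\|^2\le Tr)\le(Kr/s)^{T/2}(Kr/\lambda_F)^{T/2}.$$
This is smaller than the supremum over $\mathcal C_1$. ∎

### 5.2 Proof of Proposition 1

#### 5.2.1 Case of Under-selection

*Upper bound.* Suppose that $\mathcal G$ holds and $\hat M=M$, where $\bar\Gamma_M$ has rank $m-d<m$. Then $|M|\ge m-d$ and $\mathrm{IC}(M)\le\mathrm{IC}(B)$ for a minimal $B$. By Lemma 1,
$$\ln(1+(1-\varepsilon)a_M)\le dkp+4K_\varepsilon\delta^2\le5\varepsilon.$$
Since $e^x-1\le xe^x$, it follows that
$$a_M\le\mu_\varepsilon(dkp+4K_\varepsilon\delta^2),\qquad\mu_\varepsilon=e^{5\varepsilon}/(1-\varepsilon). \tag{A.4}$$
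Lemma 2(c) and Lemma 3 with $r=kp$ give
$$\mathbb P_{\rm under}\le e^{-NT/K}+e^{o(T)}\mu_\varepsilon^{mT/2}\Psi(kp).$$
The first term is negligible by the first claim of Lemma 3. Letting $\varepsilon\downarrow0$ proves the upper bound.

*Lower bound.* Fix $\gamma\in(0,1)$, and take $\varepsilon$ with $(1+\varepsilon)(1-\gamma)<1$. Choose $C\in\mathcal C_0$, arising from $J$ and $d$, so that the event $\mathcal A=\{\|FC\|^2\le(1-\gamma)Tkp\}$ has probability at least $(1-1/T)\Psi((1-\gamma)kp)$.

Since $\delta^2=o_p(p)$, there is a sequence $\zeta\to0$ such that $\mathcal G\cap\{\delta^2\le\zeta p\}$ has probability tending to one. This event is independent of $\mathcal A$. When both occur, Lemmas 1 and 2(d) give
$$\mathrm{IC}(J)-\ln\det S\le\big[(1+\varepsilon)(1-\gamma)d+m-d\big]kp+o(p),$$
whereas every sufficient $M$ has $\mathrm{IC}(M)-\ln\det S\ge mkp-o(p)$. No sufficient set can then be a minimizer. Thus $\mathbb P_{\rm under}\ge(1-o(1))\Psi((1-\gamma)kp)$.

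By (G2), $\Psi((1-\gamma)kp)\ge(1-\gamma)^{mT/2}\Psi(kp)$. Letting $\gamma\downarrow0$ completes the proof of (b). ∎

#### 5.2.2 Case of Over-selection

*The constant $b$.* Let $O=N^{-1/2}(\iota_N\otimes I_k)$, where $\iota_N$ is a vector of ones. Then $O'O=I_k$ and
$$E=\tilde V(I-\Pi),\qquad\Pi=N^{-1/2}O\Sigma_v^{1/2}q_B\bar\Gamma_B^{-1}\tilde\Gamma.$$
Because $N^{-1/2}\tilde\Gamma O\Sigma_v^{1/2}=\bar\Gamma$, the matrix $\Pi$ is idempotent of rank $m$. Any idempotent matrix other than $0$ and $I$ satisfies $\|I-\Pi\|_2=\|\Pi\|_2\ge1$ (Szyld, 2006). Computing $\Pi\Pi'$ shows that $\|\Pi\|_2^2$ is the eigenvalue in (2.2). If $\Omega=I_N\otimes\Sigma_v$, then $\tilde V$ is standard Gaussian and (2.2) follows. In general, Assumptions 2–3 give $1/K\le b_B\le K$.

Write $V=Z\Omega^{1/2}$ with $Z$ standard Gaussian. Then $E=Z\Xi$ for a deterministic matrix $\Xi$ with $\|\Xi\|_2^2=b_B$.

*Upper bound.* Let $M$ contain a minimal set $B$, with $|M|=m+d>m$. Since $\tilde X_i=\hat F_B\bar\Gamma_B^{-1}\tilde\Gamma_i+E_i$,
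$$Q_B-Q_M=\frac1{NT}\sum_iE_i'(P_M-P_B)E_i\succeq0.$$
On $\mathcal G$, both $Q_B$ and $Q_M$ are within $\varepsilon$ of $I$. Concavity of $\ln\det$ gives
$$\frac{\|(P_M-P_B)E\|^2}{(1+\varepsilon)NT}\le\ln\det Q_B-\ln\det Q_M\le\frac{\|(P_M-P_B)E\|^2}{(1-\varepsilon)NT}. \tag{A.5}$$
The projection $P_M-P_B$ has rank at most $d$. Hence $\mathrm{IC}(M)\le\mathrm{IC}(B)$ implies $b\|Z\|_2^2\ge(1-\varepsilon)kNTp$. Since $NTp/(N+T)\to\infty$, (G1) yields
$$\mathbb P_{\rm over}\le e^{-NT/K}+\exp\big(-(1-\varepsilon+o(1))kNTp/(2b)\big).$$
The first term is negligible because $p\to0$. Let $\varepsilon\downarrow0$.

*Lower bound.* We shift the errors so that over-selection becomes likely, and then bound the cost of the shift.

Let $B=M_0$ be unique and fix $j\notin B$. Column $j$ of $\bar\Gamma$ is zero, since otherwise it could be exchanged into $B$. The $j$th average is therefore a positive multiple of $Zx$ for a deterministic unit vector $x$.

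Fix $\gamma>0$. Take a unit vector $z_0$ with $\|\Xi'z_0\|^2=b$ and $z_0'x\ge0$. Let $z$ be the unit vector along $z_0+\gamma'x$. For a small enough constant $\gamma'>0$,
$$z'x\ge\frac{\gamma'}{1+\gamma'},\qquad(1+\gamma)\|\Xi'z\|^2\ge(1+\gamma/2)\,b.$$
The projection $P_F$ on the columns of $F$ has trace $m$. Hence some coordinate vector $e_t\in\mathbb R^T$ has $\mathbb E\|P_Fe_t\|^2\le m/T$.

Consider the shifted model
$$Z=Z_0+\theta e_tz',\qquad\theta^2=(1+\gamma)kNTp/b,$$
where $Z_0$ is standard Gaussian and independent of $F$. Here $N+T=o(\theta^2)$ and $\theta^2=o(NT)$. Consequently $\delta^2=O_p(p)$ and $S\to_pI$, so $\mathcal G$ has probability tending to one. We establish two claims in this model.

First, $\hat M$ is sufficient with probability tending to one. Write $F=\sqrt{\lambda_F}Z_1+F_1$, with $Z_1$ standard Gaussian and independent of $F_1$. Projecting off the columns of $\bar V$ and $F_1$ leaves $\sqrt{\lambda_F}$ times a standard Gaussian matrix with $m$ columns and at least $T-k-m$ rows. With probability tending to one, the smallest singular values of $P_{\bar V}^\perp F$ and of $F$ are therefore at least $\sqrt{T\lambda_F/2}$. By Lemma 2(a) and (c), every insufficient $M$ then has $a_M\ge\lambda_F/K$. Such a set cannot satisfy (A.4), whose right side is $O_p(p)=o_p(\lambda_F)$.

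Second, $\hat M\ne B$ with probability tending to one. We have $\|\hat F_B-F\bar\Gamma_B\|=O_p(\sqrt{Tp})$, which is negligible relative to the smallest singular value of $F\bar\Gamma_B$. Hence $\|P_B-P_F\|_2\to_p0$ and $\|P_Be_t\|\to_p0$. Also, $Zx=\theta(z'x)e_t+O_p(\sqrt T)$. The unit vector $v$ along $P_B^\perp Zx$ thus satisfies $\|v-e_t\|\to_p0$.

For $M=B\cup\{j\}$ we have $P_M-P_B=vv'$. Since $\|Z_0\|_2=o_p(\theta)$,
$$\|v'E\|^2=(1+o_p(1))\theta^2\|\Xi'z\|^2\ge(1+\gamma/2+o_p(1))kNTp.$$
Taking $\varepsilon<\gamma/2$ in (A.5) gives $\mathrm{IC}(M)<\mathrm{IC}(B)$ with probability tending to one.

Over-selection therefore has probability at least $1/2$ in the shifted model. Apply (G3) to the standard Gaussian vector that generates $(F,Z)$. In the original model,
$$\mathbb P_{\rm over}\ge\Phi(-\theta)=\exp(-(1+o(1))\theta^2/2).$$
Letting $\gamma\downarrow0$ proves (a). ∎

### 5.3 Proof of Theorem 2

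Let $\Lambda$ be the $T\times T$ lag matrix and $D_\rho=I-\rho\Lambda$. The columns of $F$ are $F_j=D_{\rho_j}^{-1}U_j$. Since $\|D_{\rho_j}\|_2\le2$ and $\|D_{\rho_j}^{-1}\|_2\le T$, Assumption 1 holds for $F$, with $\lambda_F\ge\lambda_U/4$.

*Part (a).* Put $\rho=1-T^{-\tau}$ and
$$A_j=D_\rho D_{\rho_j}^{-1}=I+(\rho_j-\rho)\Lambda D_{\rho_j}^{-1}.$$
Summing geometric series gives
$$\|A_j\|_2\le1+\frac{|1-g_j|}{g_j},\qquad\|A_j^{-1}\|_2\le1+|1-g_j|,\qquad\|A_j-I\|^2\le\frac{T(\rho_j-\rho)^2}{1-\rho_j^2}\le KT^{1-\tau}.$$
For a unit vector $c$, compare $D_\rho Fc=\sum_jc_jA_jU_j$ with $Uc$. Both covariance matrices have eigenvalues in $[\lambda_U/K,K\lambda_U]$, and their difference has Frobenius norm at most $K\lambda_UT^{(1-\tau)/2}$. On the segment joining them, the gradient of $\ln\det$ has Frobenius norm at most $K\sqrt T/\lambda_U$. Their log-determinants therefore differ by at most $KT^{1-\tau/2}$.

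Since $\det D_\rho=1$, the ratio of the values of $\eta(c)$ for $F$ and for $U$ is $1+O(T^{-\tau/2})$, uniformly in $c$. The same holds for $s$, and Theorem 1 gives the claim.

*Part (b).* Fix $C$ and consider
$$\mathbb P\Big(\sum_{t\le n}\|C'f_t\|^2+\sum_{t>n}\|C'u_t\|^2\le Tr\Big),\qquad n=0,\dots,T.$$
Given $(u_t)_{t\ne n}$, the vector $C'f_n$ is a shift of $C'u_n$, and all other terms are fixed. By Anderson's inequality, the probability is non-increasing in $n$. Comparing $n=T$ with $n=0$ shows that $\Psi$ for $F$ is at most $\Psi$ for $U$. Now apply Proposition 1(b).

*Part (c).* Predicting $c'f_t$ from its own past is no more accurate than predicting it from the past of all factors. Hence $\eta(c)\ge\sum_jc_j^2\sigma_j^2$, with equality for multiples of coordinate vectors. The vectors $\sqrt{W_{jj}}\,e_j$ belong to both $\mathcal C_1$ and $\mathcal C^\circ$. Together with $s^\circ\le s$, this gives $s=s^\circ=\min_jW_{jj}\sigma_j^2$.

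In (2.3) we now have $J\subset\{1,\dots,m\}$. Up to a rotation of its columns, $\sqrt d\,FC$ equals $[\sqrt{W_{jj}}F_j]_{j\le m,\,j\notin J}$ plus a function of the factors in $J$. Those factors are independent of the others, so removing that function can only increase the small-ball probability, by Anderson's inequality. If $d$ terms sum to at most $dTr$, one of them is at most $Tr$. Therefore
$$\max_j\mathbb P(W_{jj}\|F_j\|^2\le Tr)\le\Psi(r)\le m\max_j\mathbb P(W_{jj}\|F_j\|^2\le Tr). \tag{A.6}$$

The process $|f_{j,t}|$ is Markov, and its transition law is stochastically increasing in $|\rho_j||f_{j,t-1}|$. A quantile coupling shows that $\|F_j\|^2$ is stochastically increasing in $|\rho_j|$. For large $T$, $|\rho_j|$ is greater at $\tau'$ than at $\tau$. The comparison of $\mathbb P_{\tau'}$ and $\mathbb P_\tau$ follows from (A.6) and Proposition 1(b).

Finally, let $s/(kp)\to\ell\in(0,1)$. For $F=U$ and $\gamma<1-\ell$, the law of large numbers and (A.6) give $\Psi((1-\gamma)kp)\to1$. Hence $\mathbb P_U\to1$.

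For $\tau>0$, fix $\rho\in(0,1)$ with $(1-\rho^2)^{-1}>2/\ell$. Let $y$ be a Gaussian autoregression with root $\rho$, unit innovation variance and $y_0=0$. The coupling and (A.6) give $\Psi(kp)\le m\,\mathbb P(\|y\|^2\le2T/\ell)$. The covariance matrix of $y$ has bounded spectral norm and trace asymptotic to $T/(1-\rho^2)$. By (G1) this probability is exponentially small in $T$, and by Proposition 1(b) so is $\mathbb P_\tau$. ∎

### 5.4 Proof of Theorem 3

*Part (a).* Put $h=W^{-1}c^\circ$, so that $h'c^\circ=h'Wh=1$. Write $F=G+Yh'$, where $Y=Fc^\circ$ and $G$ lies in the subspace $\mathcal S=\{G:Gc^\circ=0\}$. Let $\|\cdot\|_*$ be the norm defined by the inverse covariance matrix of $\mathrm{vec}(F)$.

Given $Y=y$, the density of $G$ on $\mathcal S$ is proportional to $\exp(-\|G+yh'\|_*^2/2)$. This is its law under $\mathbb P^\circ$, shifted by minus the $*$-orthogonal projection of $yh'$ on $\mathcal S$. The squared $*$-norm of that shift is at most $\|yh'\|_*^2\le K\|y\|^2/\lambda_F$.

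Moreover,
$$\tilde X=G\tilde\Gamma+(\tilde V+yh'\tilde\Gamma),\qquad\|yh'\tilde\Gamma\|^2=N\|y\|^2,$$
and $\tilde V$ is standard Gaussian. The law of the data given $Y=y$ is thus obtained from $\mathbb P^\circ$ by shifting the underlying standard Gaussian vector. The squared length of the shift is at most $(N+K/\lambda_F)\|y\|^2$. This equals $(1+o(1))N\|y\|^2$, because $N\lambda_F\to\infty$.

Let $A=\{|\check M|<m\}$. By hypothesis, $\Phi^{-1}(\mathbb P^\circ(A))\ge(1-o(1))\sqrt{NTr}$. By (G3), there is a sequence $\zeta\to0$ such that $\mathbb P(A\mid Y=y)\ge1/2$ whenever $\|y\|^2\le(1-\zeta)Tr$. Lemma 4 now gives
$$\mathbb P(A)\ge\tfrac12\,\mathbb P\big(\|Fc^\circ\|^2\le(1-\zeta)Tr\big)=\big((e+o(1))\,r/s^\circ\big)^{T/2}.$$

*Part (b).* Lemma 1 holds for every matrix $F$, so it applies under both $\mathbb P$ and $\mathbb P^\circ$. On $\mathcal G$, each squared singular value in Step 1 lies between $(1+\varepsilon)^{-1}$ and $(1-\varepsilon)^{-1}$ times the corresponding one of $\tilde X$.

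If $\tilde g>\mathrm{rank}(F)$, Weyl's inequality gives $\|\tilde V\|_2^2>(1-\varepsilon)NTr$. Both over-selection bounds follow from (G1) on letting $\varepsilon\downarrow0$.

Suppose next that $\mathcal G$ holds and $\tilde M$ is not sufficient. There are two cases.

If $\tilde g<m$, Weyl's inequality bounds the $m$th singular value of $F\tilde\Gamma$ by $\sqrt{NT}(\sqrt{(1+\varepsilon)r}+\delta)$. The square of this singular value is $N\min_{c\in\mathcal C^\circ}\|Fc\|^2$.

If $\tilde g\ge m$, Step 2 has preferred $\tilde M$ to a sufficient set of the same size. The argument for (A.4), with no penalty term, gives $a_{\tilde M}\le K\delta^2$. By Lemma 2(a) and (c), some $c\in\mathcal C^\circ$ then has $\|P_{\bar V}^\perp Fc\|^2\le KT\delta^2$.

In both cases, some $c\in\mathcal C^\circ$ satisfies
$$\|P_{\bar V}^\perp Fc\|^2\le T\big((1+\varepsilon)^2r+K\delta^2\big).$$
Lemmas 3 and 4 give
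$$\mathbb P(\tilde M\text{ is not sufficient})\le e^{-NT/K}+(1+\varepsilon)^{mT}\big((e+o(1))\,r/s^\circ\big)^{T/2}.$$
The first term is negligible by Lemma 3. Letting $\varepsilon\downarrow0$ gives the upper bound, and part (a) gives the matching lower bound. ∎
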